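# Embedding Learning Rate and Vocabulary Size: A Short Proof of the Scaling Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a large language model is expensive, so learning rates are usually extrapolated from smaller models. Hayou and Liu (2025) explained how the embedding learning rate should depend on width when the vocabulary is large. Their main theorem gives the size of the embedding and projection contributions to one SignSGD step, and its proof uses a separate covariance calculation for each. We derive both from one scalar identity, obtained by splitting a Gaussian vector into two independent parts. The projection formula also needs a repair: the original proof uses a symmetry that does not hold, and the formula is false if read uniformly over all token frequencies. One application each of the Cauchy–Schwarz and Jensen inequalities proves it unless two tokens carry almost all of the squared frequency. This covers every Zipf law with bounded exponent and gives the Large Vocabulary theorem in full. We also find the correct order for arbitrary frequencies, which settles exactly when the original formula holds.

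## 1 Introduction

A hyperparameter search on a Large Language Model (LLM) is rarely affordable. One therefore tunes a narrow model and transfers the result with a scaling rule in the width $d$. The best known rule is the Maximal Update Parametrization ($\mu$P) [7], whose derivation keeps the vocabulary size $m$ fixed.

**The Large Vocabulary regime [4] and related works.** Blake et al. [1] observed that the best embedding learning rate decreases with width, whereas $\mu$P predicts a constant. Hayou and Liu [4] explained this by letting $m$ and $d$ grow together in a linear model. Their main result, Theorem 1 of [4], estimates how far one optimizer step on each layer moves the output. They deduce a Large Vocabulary (LV) regime, in which the embedding learning rate should exceed the others by a factor of order $\sqrt d$. Kalra and Barkeshli [5] have since given further evidence that this learning rate is central to hyperparameter transfer. We know of no proof of the theorem other than the one in [4].

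This note makes three contributions:

- We prove exact formulas for both layers from a single identity, and bound the one frequency-dependent quantity they contain (Theorem 1). The whole argument is in Appendix A.1 and uses no result from [4].
- We recover the estimates of [4] for every token under a Zipf law with bounded exponent, together with the LV theorem (Theorem 2).
- We show that the projection estimate of [4] cannot hold for unrestricted frequencies, and prove it in every case where it is true (Theorem 3). The first two theorems do not depend on this part.

## 2 Feature Updates and Token Frequencies

The model of [4] has an embedding matrix $E\in\mathbb R^{m\times d}$ and a projection matrix $W\in\mathbb R^{d\times m}$. Token $i$ has output $E_iW$, target $Z_i$ and frequency $\alpha_i$. We label the tokens so that $\alpha_1\ge\dots\ge\alpha_m>0$, with $\sum_i\alpha_i=1$.

**Notation.** For a matrix $A$, we write $A_i$ for row $i$ and $A_{:j}$ for column $j$. The map $\mathcal S$ is the entrywise sign, with values $\pm1$ as in the proofs of [4]. Let $D_\alpha=\mathrm{Diag}(\alpha)$ and $\bar\alpha^2=m^{-1}\sum_j\alpha_j^2$, and set

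$$
\kappa=\frac2\pi\,d(d-1),\qquad p_i=\frac{\alpha_i^2}{m\bar\alpha^2},\qquad \tau=\sum_{j\ge3}p_j .
$$

The $p_i$ sum to one, and $\tau$ is the share of squared frequency left after removing the two most frequent tokens.

**One step of SignSGD.** Let $R=EW-Z$ be the residual at initialization. In the infinite-batch limit, a step on $E$ alone changes the output of token $i$ by $-\delta_E^i$, and a step on $W$ alone changes it by $-\delta_W^i$. With learning rates $\eta_E$ and $\eta_W$,

$$
\delta_E^i=\eta_E\,\mathcal S(R_iW^\top)\,W,\qquad
\delta_W^i=\eta_W\,E_i\,\mathcal S(E^\top D_\alpha R).
$$

Their average norms are $\bar\delta_E^i=(m^{-1}\mathbb E\|\delta_E^i\|^2)^{1/2}$ and $\bar\delta_W^i=(m^{-1}\mathbb E\|\delta_W^i\|^2)^{1/2}$.

**Assumption 1 (Gaussian weights and residual).** *The entries of $E$ are iid $\mathcal N(0,\sigma_E^2)$, those of $W$ are iid $\mathcal N(0,\sigma_W^2)$, and those of $R$ are iid $\mathcal N(0,1)$. The matrix $R$ is independent of $E$, and also of $W$.*

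This is the setting of the proof in [4]. The law of $R$ is Assumption 2 there. Independence is a hypothesis of Theorems 3 and 4 there, from which the main theorem is deduced. In our notation, the main theorem asserts that for all $i\in[m]$,

$$
\bar\delta_E^i=\Theta_{m,d}\Big(\eta_E\sigma_W\sqrt{d+\kappa/m}\Big),\tag{1}
$$

$$
\bar\delta_W^i=\Theta_{m,d}\Big(\eta_W\sigma_E\sqrt{d+\kappa p_i}\Big).\tag{2}
$$

**Limitations of the existing proof.** For (1), the proof in [4] establishes a Stein identity, computes conditional mean vectors and covariance matrices, applies the law of total covariance, and averages over the sphere. For (2), it starts again with an expansion over pairs of indices and arrives at

$$
q_i=p_i\,\mathbb E\Big[\frac{g_i^2}{Q}\Big],\qquad Q=\sum_{j=1}^m p_jg_j^2,\qquad g\sim\mathcal N(0,I_m).\tag{3}
$$

It then concludes that $q_i=p_i$ by permutation symmetry. However, permuting the $g_j$ also changes the denominator $Q$. Dürre, Tyler and Vogel [2, Proposition 2] show that $q_i/q_j<p_i/p_j$ whenever $p_i>p_j>0$, so $q=p$ only for uniform frequencies. For $m=2$, the appendix of [3] gives

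$$
q_i=\frac{\sqrt{p_i}}{\sqrt{p_1}+\sqrt{p_2}}.\tag{4}
$$

A proof of (2) therefore has to compare $q_i$ with $p_i$.

## 3 Theoretical Analysis

### 3.1 Analysis with a Single Identity

Up to scale, every coordinate of either update has the form $\langle G_{:j},\mathcal S(Gv)\rangle$, where $G$ is a standard Gaussian matrix and $v$ is independent of $G$. For fixed $v\ne0$, we will show that

$$
\mathbb E\,\langle G_{:j},\mathcal S(Gv)\rangle^2=d+\kappa\,\frac{v_j^2}{\|v\|^2}.\tag{5}
$$

*The embedding formula is the average of (5) over $j$. The projection formula is its average over $v$.*

**Theorem 1 (Size of the updates).** *Under Assumption 1, for all $d,m\ge1$, all frequencies and all $i\in[m]$:*

- *Embedding:* $\ \bar\delta_E^i=\eta_E\sigma_W\sqrt{d+\kappa/m}$.
- *Projection:* $\ \bar\delta_W^i=\eta_W\sigma_E\sqrt{d+\kappa q_i}$, *where $q_i$ is defined in (3) and satisfies*

$$
\frac2\pi\,p_i\le q_i\le\min\Big\{1,\frac{3p_i}{\tau}\Big\}.\tag{6}
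$$

*Here $3p_i/\tau=\infty$ if $m\le2$.*

Thus (1) is an equality, and the lower bound in (2) always holds with constant $\sqrt{2/\pi}$. The upper bound in (2) holds with constant $\sqrt{3/\tau}$. It also holds with constant $p_i^{-1/2}$, which covers the $\mu$P regime, where $m$ and $\alpha$ are fixed. For growing vocabularies, we use the same power law as [4].

**Assumption 2 (Zipf law).** *We have $\alpha_j\propto j^{-a_m}$ with $0\le a_m\le\bar a$, where $\bar a$ does not depend on $m$.*

**Theorem 2 (Zipf frequencies and the LV regime).** *Under Assumptions 1 and 2, estimates (1) and (2) hold for all $i\in[m]$, with constants depending only on $\bar a$. If moreover $a_m\ge\underline a>1/2$ and $k$ is a fixed integer, then for $i\le k$,*

$$
\bar\delta_W^i=\Theta_{m,d}\Big(\eta_W\sigma_E\sqrt{d+\tfrac2\pi d(d-1)}\Big).
$$

The last statement, together with (1), is Theorem 2 of [4].

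**The $\sqrt d$-rule.** For these frequent tokens and $m\ge d$, the two updates have orders $\eta_E\sigma_W\sqrt d$ and $\eta_W\sigma_E d$. With $\sigma_E=\sigma_W$, they balance at $\eta_E/\eta_W=\Theta(\sqrt d)$. The rule proposed in [4] is therefore unaffected by the correction.

**What about arbitrary frequencies?** If one or two tokens dominate, the denominator $Q$ is small with appreciable probability, and $q_i$ can be much larger than $p_i$. The next result gives the size of this effect.

**Theorem 3 (Arbitrary frequencies).** *Let $m\ge2$ and $r=1-p_1$. Then $q_i=\Theta(L_ip_i)$ with absolute constants, where*

$$
L_1=1,\qquad L_2=\frac1{\sqrt r},\qquad L_i=\frac{1+\log(r/\tau)}{\sqrt r}\quad(i\ge3).
$$

*Consequently, under Assumption 1, estimate (2) holds along a sequence of instances $(m,d,\alpha,i)$ if and only if $L_i\min\{1,dp_i\}$ stays bounded.*

For an example where (2) fails, take $d=m$, $i=2$ and

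$$
\alpha\propto(1,\ m^{-1/2},\ m^{-1},\dots,m^{-1}).
$$

Both $p_2$ and $r$ are $\Theta(m^{-1})$, so $q_2=\Theta(m^{-1/2})$. The true size of the update is $\Theta(\eta_W\sigma_Ed^{3/4})$, while (2) predicts $\Theta(\eta_W\sigma_Ed^{1/2})$.

## 4 Discussion and Limitations

The proof is short because we split a whole column of the weight matrix before taking any expectation. One part contributes an $\ell_1$ norm and the other contributes centered noise. This replaces the Stein identity, the covariance matrices, the law of total covariance, the spherical average and the separate calculation for the second layer. It also shows that the embedding formula holds for any residual that is independent of $W$ and has $R_i\ne0$ almost surely.

The ingredients have precedents. The splitting is ordinary Gaussian regression, which [4] applies to a pair of scalars to prove its Stein identity. The sum of (5) over $j$, and hence the embedding formula, also follows from Proposition 1.1 of Plan, Vershynin and Yudovina [6] on linear estimation, applied to one-bit measurements. The statistic in (5) is used as an inner product estimator in [8]. The lower bound in (6) is due to Gower and Richtárik [3], and the integral representation used for Theorem 3 is Proposition 3 of [2]. Both are reproved below. What we add is the reduction of both layers to (5), the upper bound in (6), and the exact range of validity of (2).

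Like the theorem of [4], our results concern one SignSGD step in a linear model with an independent residual. They do not address deterministic targets, later steps or full transformers.

## References

[1] C. Blake et al. u-$\mu$P: The unit-scaled maximal update parametrization. arXiv:2407.17465.

[2] A. Dürre, D. E. Tyler and D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. arXiv:1512.02863, 2015.

[3] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 36(4):1660–1690, 2015.

[4] S. Hayou and L. Liu. Optimal embedding learning rate in LLMs: The effect of vocabulary size. arXiv:2506.15025, 2025.

[5] D. S. Kalra and M. Barkeshli. Quantifying hyperparameter transfer and the importance of embedding layer learning rate. arXiv:2605.21486, 2026.

[6] Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. arXiv:1404.3749, 2014.

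[7] G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466, 2022.

[8] A. Zandieh, M. Daliri and I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. arXiv:2406.03482, 2024.

## A Proofs

### A.1 Proof of Theorem 1

**Step 1: the identity.** Let $G\in\mathbb R^{d\times m}$ have iid $\mathcal N(0,1)$ entries. Fix $v\neq0$ and put $u=v/\|v\|$. The vectors $z=Gu$ and $y=G_{:j}-u_jz$ are centered, jointly Gaussian and uncorrelated, hence independent. Their coordinates are iid, with variances $1$ and $1-u_j^2$ respectively. We have

$$
\langle G_{:j},\mathcal S(Gv)\rangle=u_j\|z\|_1+\langle y,\mathcal S(z)\rangle .
$$

Given $z$, the last term has mean $0$ and variance $(1-u_j^2)d$. Also $\mathbb E\|z\|_1^2=d+d(d-1)(\mathbb E|z_1|)^2=d+\kappa$. The second moment of the left side is therefore

$$
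u_j^2(d+\kappa)+(1-u_j^2)d=d+\kappa u_j^2,
$$

which is (5).

**Step 2: the two layers.** By independence, we may condition on $R$ and apply (5).

- *Embedding.* Take $G=W/\sigma_W$ and $v=R_i^\top$. Coordinate $j$ of $\delta_E^i$ is $\eta_E\sigma_W\langle G_{:j},\mathcal S(Gv)\rangle$. Since $\sum_ju_j^2=1$, the average of (5) over $j$ is $d+\kappa/m$.
- *Projection.* Take $G=E^\top/\sigma_E$ and $v=D_\alpha R_{:k}$. Coordinate $k$ of $\delta_W^i$ is $\eta_W\sigma_E\langle G_{:i},\mathcal S(Gv)\rangle$. Since $u_i^2$ has the law of $p_ig_i^2/Q$, the expectation of (5) with $j=i$ is $d+\kappa q_i$, for every $k$.

**Step 3: bounds on $q_i$.** Clearly $q_i\le1$. Since $\mathbb EQ=1$, the Cauchy–Schwarz inequality gives the lower bound:

$$
\mathbb E[g_i^2/Q]\ge(\mathbb E|g_i|)^2=2/\pi .
$$

For the remaining bound, let $m\ge3$. For $1\le\ell\le\lfloor m/3\rfloor$, put $T_\ell=g_{3\ell-2}^2+g_{3\ell-1}^2+g_{3\ell}^2$. If $i$ belongs to this triple, then $\mathbb E[g_i^2/T_\ell]=1/3$. Otherwise $\mathbb E[g_i^2/T_\ell]=\mathbb E[1/\chi_3^2]=1$.

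Because the $p_j$ are nonincreasing, $Q\ge\sum_\ell p_{3\ell}T_\ell$ and $w:=\sum_\ell p_{3\ell}\ge\tau/3$. Jensen's inequality for $x\mapsto1/x$, with weights $p_{3\ell}/w$, now gives

$$
\mathbb E\Big[\frac{g_i^2}{Q}\Big]\le\frac1w\sum_\ell\frac{p_{3\ell}}{w}\,\mathbb E\Big[\frac{g_i^2}{T_\ell}\Big]\le\frac1w\le\frac3\tau .\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

If $m\ge3$, then $p_2\le p_1\le9^{\bar a}p_3\le9^{\bar a}\tau$, so $1/\tau\le1+2\cdot9^{\bar a}$. If $m\le2$, then $p_i\ge4^{-\bar a}/2$. In both cases (6) gives $q_i=\Theta(p_i)$, and Theorem 1 yields (1) and (2).

If also $a_m\ge\underline a>1/2$ and $i\le k$, then

$$
p_i\ge\frac{k^{-2\bar a}}{\sum_{j\ge1}j^{-2\underline a}}>0,
$$

so $q_i=\Theta(1)$ by (6). $\blacksquare$

### A.3 Proof of Theorem 3

All implied constants in this proof are absolute. For $m=2$, the order of $q_i$ follows from (4). Assume $m\ge3$, so that $0<\tau<r<1$.

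**Step 1: an integral for $q_i$.** Write $1/Q=\frac12\int_0^\infty e^{-sQ/2}\,ds$. Using $\mathbb Ee^{-tg_j^2/2}=(1+t)^{-1/2}$, $\mathbb E[g_j^2e^{-tg_j^2/2}]=(1+t)^{-3/2}$ and Tonelli's theorem, we get

$$
\frac{q_i}{p_i}=\frac12\int_0^\infty\frac{ds}{(1+p_is)\sqrt{P(s)}},\qquad P(s)=\prod_{j=1}^m(1+p_js).\tag{7}
$$

The coefficients of $s^2$ and $s^3$ in $P$ are

$$
\frac12\sum_ap_a(1-p_a)\ge\frac r2,\qquad \frac16\sum_{a\ne b}p_ap_b(1-p_a-p_b)\ge\frac{r\tau}6 .
$$

Together with $p_1\le1$, $p_2\le r$ and $1+x\le e^x$, this gives

$$
1+s+\frac{rs^2}2+\frac{r\tau s^3}6\le P(s)\le(1+s)(1+rs)e^{\tau s}.
$$

Hence $P$ behaves as follows on three intervals.

| Interval | $P(s)$ | Integral of $P^{-1/2}$ |
|---|---|---|
| $[0,1/r]$ | $\Theta(1+s)$ | $\Theta(r^{-1/2})$ |
| $[1/r,1/\tau]$ | $\Theta(rs^2)$ | $\Theta(r^{-1/2}\log(r/\tau))$ |
| $[1/\tau,\infty)$ | $\ge r\tau s^3/6$ | $\mathcal O(r^{-1/2})$ |

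**Step 2: the three cases.**

- *Case $i\ge3$.* Since $p_i\le\tau$, the factor $1+p_is$ lies in $[1,2]$ on the first two intervals, and it is at least $1$ on the third. So (7) is $\Theta(L_i)$.
- *Case $i=2$.* Since $p_2\le r$, the first interval contributes $\Theta(r^{-1/2})$ to (7). If $\tau\ge r/2$, the other two contribute $\mathcal O(r^{-1/2})$. Otherwise $p_2>r/2$, and $P(s)\ge s$ bounds (7) by
$$
\frac12\int_0^\infty\frac{ds}{(1+p_2s)\sqrt s}=\frac{\pi}{2\sqrt{p_2}}=\mathcal O(r^{-1/2}).
$$
- *Case $i=1$.* Since $2p_1+\tau\ge1$, either $p_1\ge1/5$ or $\tau\ge3/5$. In both cases (6) gives $\frac2\pi p_1\le q_1\le5p_1$.

**Step 3: the criterion.** Uniformly for $x\in[0,1]$ and $d\ge1$, we have $d+\kappa x=\Theta(d(1+dx))$. By Theorem 1,

$$
\frac{(\bar\delta_W^i)^2}{\eta_W^2\sigma_E^2(d+\kappa p_i)}=\Theta\Big(\frac{1+dp_iL_i}{1+dp_i}\Big).
$$

The fraction on the right is at least $1$, because $L_i\ge1$. It is bounded exactly when $L_i\,dp_i/(1+dp_i)$ is bounded, that is, exactly when $L_i\min\{1,dp_i\}$ is bounded. $\blacksquare$
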